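# Random-Effect UCB Exploration Can Be Exponentially Worse with the True Prior Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider RUE, the shrinkage UCB algorithm of Zhu and Qiu (2024) for best-arm identification with $K$ arms and budget $n$. Its $\tilde O(\sqrt{K/n})$ guarantee assumes a Gaussian prior of known variance. Its authors ask for an extension to sub-Gaussian priors, and they expect that estimating the variance changes little. We show that the extension fails and that estimation can change the required budget exponentially. With the true variance and $K\ge3$, the error decays polynomially only if the prior is sub-Gaussian, and even then the exponent can be arbitrarily small. For a Gaussian prior contaminated by mass $1/K$, RUE needs $e^{\Omega(K)}$ pulls, whether it uses the true variance, maximum likelihood or REML. In contrast, the analysis-of-variance estimate, although inconsistent, gives RUE a guarantee on every instance. With this estimate, $K^{1+\varepsilon}$ pulls suffice in the same example. For Gaussian noise, RUE then also attains the Bayes-optimal error constant under every prior with a bounded density.

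## 1 Introduction

In fixed-budget best-arm identification (BAI), an agent spends $n$ pulls on $K$ arms and then recommends one (Audibert et al., 2010; Karnin et al., 2013). Zhu and Qiu (2024) proposed *Random effect UCB Exploration* (RUE) for the Bayesian version of this problem. RUE shrinks the sample means toward a common center, by an amount set by the prior variance $\sigma_0^2$, and pulls the arm with the largest upper confidence bound. For a Gaussian prior and known variances, they bound its failure probability and simple regret by $\tilde O(\sqrt{K/n})$.

Their paper suggests two extensions. RUE uses the prior only through its variance, so they ask for a bound under sub-Gaussian priors. Their experiments use estimated variances, and they leave the analysis of this substitution open. They expect its effect to be small, because the estimates should converge to the true values.

We show that these two questions are linked, and our contributions are as follows. First, the analysis-of-variance (ANOVA) estimate does not converge to $\sigma_0^2$ under RUE's sampling. Its limit is half the harmonic mean of the squared gaps. Second, we prove lower bounds that rule out the sub-Gaussian extension for the true variance. Third, we construct a prior on which the true variance and both likelihood estimates require an exponential budget. Fourth, we prove that the ANOVA estimate removes these failures on every instance, with no prior at all. Finally, we show that it makes RUE asymptotically Bayes optimal. Proofs are deferred to the appendix.

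## 2 Convergence of the Plug-in Variance: A False Lead

The $i$-th pull of arm $k$ returns $\mu_k+\xi_{k,i}$. The noise terms are i.i.d., atomless and $\nu^2$-sub-Gaussian, meaning $\mathbb E e^{z\xi}\le e^{\nu^2z^2/2}$ for all $z$. Let $\bar\xi_k(T)$ be the average of the first $T$ noise terms of arm $k$, and let $\bar r_k(T)=\mu_k+\bar\xi_k(T)$. A best arm is denoted by $i^*$, abbreviated to $*$ in subscripts, and $\Delta_k=\mu_*-\mu_k$.

At time $t$, that is, after $t$ pulls, arm $k$ has count $T_k$ and sample mean $\bar r_k=\bar r_k(T_k)$. Define
$$g=\frac1t\sum_kT_k\bar r_k,\qquad S=\sum_kT_k(\bar r_k-g)^2,\qquad n_*=t-\frac1t\sum_kT_k^2 .$$
Once every arm has been pulled, $S>0$ almost surely. The ANOVA estimate of $\sigma_0^2$, without bias correction, is
$$\frac S{n_*}=\frac{\sum_{j<k}T_jT_k(\bar r_j-\bar r_k)^2}{2\sum_{j<k}T_jT_k}. \tag{1}$$
Its weights are the pull counts, and RUE (recalled in Section 4) chooses these according to the means.

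**Proposition 2.1.** *Fix $K$ distinct means, and run RUE with the estimate (1) and a constant noise scale. As $n\to\infty$, the final estimate converges almost surely to*
$$\frac{K-1}{2\sum_{k\ne i^*}\Delta_k^{-2}} .$$

Thus the algorithm learns, up to a factor of two, the complexity $H$ of Audibert et al. (2010). It cannot be analyzed as a small perturbation of RUE with known variance.

## 3 A Bayesian Formulation Beyond Gaussian Priors

In Bayesian statements, the means are i.i.d. with distribution function $F$ and density $f$, and are independent of the noise. If $J$ is the recommended arm, the failure probability and the simple Bayes regret are
$$e_n=\Pr(J\ne i^*),\qquad \mathrm{sr}_n=\mathbb E\Delta_J .$$
When $f$ is bounded, the gap between the two largest means has the bounded continuous density
$$p(x)=K(K-1)\int F(y)^{K-2}f(y)f(y+x)\,dy,\qquad x\ge0 .$$

Our main example is the contaminated Gaussian prior
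$$F_K=\Big(1-\frac1K\Big)\mathcal N(0,1)+\frac1K\,\mathcal N(\sqrt K,1),$$
whose variance is $2-1/K$.

## 4 Algorithm

### 4.1 Estimation

Let $v>0$ and $s^2>0$ be the current values used for the prior variance and the noise variance. Put
$$\lambda=\frac{s^2}{v},\quad w_k=\frac{T_k}{T_k+\lambda},\quad y_k=\sqrt{1-w_k},\quad W=\sum_kw_k,\quad \bar r_0=\frac1W\sum_kw_k\bar r_k .$$
The posterior mean and variance of Zhu and Qiu (2024) can then be written as
$$\hat\mu_k=\bar r_0+w_k(\bar r_k-\bar r_0),\qquad \tau_k^2=vy_k^2\,(1+y_k^2/W). \tag{2}$$

We call a rule for choosing $v$ *pull-weighted* if, at every time $t\ge 2K$,
$$v\ge S/(2t). \tag{3}$$
The estimate (1) is pull-weighted because $n_*\le t$. So is the bias-corrected estimate $(S-(K-1)s^2)/n_*$ of Henderson (1953), once it is raised to at least $Ks^2/t$.

We allow two choices of noise scale.

- **(N1)** $s=\sigma$ is a given constant.
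- **(N2)** $s^2$ is the within-arm sum of squares divided by $t-K$. In this case $\sigma^2$ denotes the noise variance.

### 4.2 Random-Effect UCB Exploration

Let $\beta=\sqrt{2\log n}$. RUE proceeds as follows, with arbitrary tie-breaking.

1. Pull every arm twice.
2. At each time $t=2K,\dots,n-1$, update $v$ and $s$, and pull an arm maximizing $U_k=\hat\mu_k+\beta\tau_k$.
3. At time $n$, update once more and recommend an arm $J$ maximizing $\hat\mu_k$.

## 5 Analysis

We begin with lower bounds. They allow any inflation $\sigma\ge\nu$ of the noise scale, as used by Zhu and Qiu.

**Theorem 5.1.** *Fix $K\ge3$ and noise $\mathcal N(0,\nu^2)$ with $0<\nu\le\sigma$. Run RUE with (N1) and a constant $v$. There is $C=C(K,v,\sigma)$ such that, for every prior $F$ with a density, some $c>0$ satisfies*
$$\min(e_n,\mathrm{sr}_n)\ge c\,F\big(-C\sqrt{\log n}\big)\quad\text{for all large }n .$$
*Moreover:*

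*(a) If $e_n=O(n^{-\gamma})$ for some $\gamma>0$, then $F$ is sub-Gaussian.*

*(b) For every $\gamma>0$, some mixture of two centered Gaussians with variance exactly $v$ has $\min(e_n,\mathrm{sr}_n)\ge n^{-\gamma}$ for all large $n$.*

**Theorem 5.2.** *Take the prior $F_K$, noise $\mathcal N(0,\nu^2)$ with $0<\nu\le1$, and $s=1$. Let $v$ be any one of the following: the true prior variance, the unweighted sample variance of the $\bar r_k$, the maximum likelihood (ML) estimate, or the restricted maximum likelihood (REML) estimate. There is $c=c(\nu)>0$ such that, for all large $K$,*
$$\min(e_n,\mathrm{sr}_n)\ge c\qquad\text{whenever }2K\le n\le e^{cK}.$$

Pull-weighted rules have no such failures. For $\alpha>0$, define
$$H(\alpha)=\sum_{k=1}^K\max(\Delta_k,\alpha)^{-2}.$$
At the smallest gap $\Delta_{\min}=\min_{k\ne i^*}\Delta_k$, this is the usual complexity $H$.

**Theorem 5.3.** *Fix the noise law, $\sigma$, and $0<q<\sigma^2/\nu^2$. There are constants $C$ and $K_0$ with the following property. Run RUE with a pull-weighted rule, using either (N1) with $K\ge2$ or (N2) with $K\ge K_0$. For every $\mu\in\mathbb R^K$ and $n\ge CK$, with probability at least $1-CKn^{-q}$,*
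$$\Delta_J<\alpha\quad\text{for every }\alpha>0\text{ such that }n\ge C\sigma^2H(\alpha)\log n .$$

In particular, with this probability $\Delta_J=O(\sigma\sqrt{K\log n/n})$, and $J=i^*$ if $n\ge C\sigma^2H\log n$.

**Corollary 5.4.** *Under the conditions of Theorem 5.3, let $F$ be any location mixture of Gaussians with common variance $\sigma_1^2$. There is a constant $C'$, independent of $F$, $K$ and $n$, such that $n\ge C'K(1+\sigma^2\sigma_1^{-2}\log K\log n)$ implies*
$$e_n\le C'\frac{\sigma}{\sigma_1}\sqrt{\frac{\log K\,\log n}{n}}+C'Kn^{-q}.$$

**Theorem 5.5.** *Let the noise be $\mathcal N(0,\nu^2)$ with $0<\nu\le\sigma$, and run RUE as in Theorem 5.3, with $q=3/4$ and $K$ fixed. For every prior with a bounded density,*
$$\lim_{n\to\infty}\sqrt n\,e_n=\nu\sqrt{2/\pi}\;p(0).$$
*No algorithm has a smaller lower limit, even if it knows the prior.*

### 5.1 Discussion

Theorem 5.2 and Corollary 5.4 give the exponential separation. Under $F_K$ with $\nu=\sigma=1$, the estimate (1) has vanishing error at $n=K^{1+\varepsilon}$ for every $\varepsilon>0$. The true variance has constant error up to $n=e^{cK}$. If $\nu<\sigma$, then $n=K\log^3K$ already suffices for (1).

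The separation persists for fixed $K\geq 3$. For a Student prior with $d>2$ degrees of freedom, the true variance gives $e_n\ge c(\log n)^{-d/2}$. The estimate (1) gives the optimal multiple of $n^{-1/2}$.

The lower bounds do not contradict Zhu and Qiu's theorems, which assume a Gaussian prior. For that prior, Corollary 5.4 removes their factor $\sqrt K$, up to logarithms, when $\sigma^2\ge2\nu^2$. It does so without knowledge of $\sigma_0^2$.

### 5.2 Proof Outline

The lower bounds come from lock-in. Suppose two arms lie far above $\bar r_0$. Pulling one reduces its shrinkage, which raises its index by more than it loses in exploration bonus. The other is then never pulled again.

Under (3), the best arm's index can still fall below its mean, so the usual optimism argument is unavailable. We count pulls instead. Call a pull *outlying* if the arm's sample mean exceeds $g$ by a small multiple of $\beta\sqrt{S/t}$. Apart from noise effects, such a pull multiplies the pull-weighted sum of squares of the true means by $1+\Omega(\log n/t)$. That sum grows by at most a factor $n$ over the whole run. Hence a constant fraction of the pulls up to any time are not outlying.

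An induction then shows that a constant fraction of pulls go to arms with counts at most a constant times that of the best arm. This balance controls $\bar r_0-g$, which in turn maintains the balance.

## 6 Related Work

Zhu and Kveton (2022) introduced the index (2) for cumulative regret and analyzed it with known variances. They observed empirically that method-of-moments estimates slightly reduce regret. Dimmery et al. (2019) study empirical Bayes shrinkage in online experiments. That linear shrinkage harms outlying components is classical (Efron and Morris, 1971).

The closest precedent we know is Bull (2011), for noiseless Gaussian process optimization. There, expected improvement can fail with the ML scale estimate, and an inflated estimate repairs it. Here the true variance fails too, and the repair is a standard estimate whose bias is produced by the sampling rule. Simchowitz et al. (2021) study sensitivity to misspecified priors, and Fan and Glynn (2021) study the fragility of UCB to misspecified noise.

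Budgets of order $H$, up to logarithms, are known for algorithms without shrinkage (Audibert et al., 2010; Karnin et al., 2013). The content of Theorem 5.3 is that data-driven shrinkage retains such a guarantee on all instances.

Atsidakou et al. (2022) and Komiyama et al. (2021) obtained Bayesian rates for the failure probability and for simple regret, respectively. For Gaussian priors, the lower bound in Theorem 5.5 is Theorem 3.3 of Huang et al. (2026). Our contribution there is its attainment by RUE under arbitrary bounded prior densities. The even split between nearly tied arms, which our proof establishes for RUE, was shown for ordinary UCB by Kalvit and Zeevi (2021).

## 7 Conclusions

The guarantee for RUE with known variance does not extend to sub-Gaussian priors. With a pull-weighted estimate, RUE has a guarantee that needs no prior.

Our results have three limitations. The constants in Theorem 5.3 are extremely large and have not been optimized. Estimating the noise variance is covered only for $K\ge K_0$. Finally, the noise must have a common atomless law, so Bernoulli rewards are not covered.

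## A Appendix

We scale so that $\sigma=1$. Unnumbered constants $c,C>0$ may change from line to line. The lemmas are stated and proved in Section A.7.

### A.1 Proof of Proposition 2.1

Use the same reward sequences for all $n$. Almost surely, the sets $\{\mu_k\}\cup\{\bar r_k(T):T\ge2\}$ are compact and pairwise disjoint. By (1), $v$ then stays in a compact subinterval of $(0,\infty)$, uniformly in $n$ and $t$. Hence $U_k\ge-C+c\beta/\sqrt{T_k}$, and
$$U_k=\mu_k+o(1)+(1+o(1))\beta/\sqrt{T_k}\qquad\text{as }T_k\to\infty,$$
uniformly in $n$ and $t$. In particular, $\min_tU_*\ge\mu_*-o(1)$ as $n\to\infty$.

Fix $\theta>0$. For large $n$, an arm $k\neq i^*$ with $T_k\ge(1+\theta)\beta^2/\Delta_k^2$ is therefore never pulled. Thus the final count of $i^*$ is $n-O(\beta^2)$. At its last pull, $U_k\le U_*=\mu_*+o(1)$, which forces $T_k\ge(1-o(1))\beta^2/\Delta_k^2$.

So $T_k\sim\beta^2/\Delta_k^2$ for $k\ne i^*$. The pairs containing $i^*$ dominate both sums in (1), and the limit follows. ∎

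### A.2 Proof of Theorem 5.1

Let $x_n=2C_IK\beta$, where $C_I$ is the constant of Lemma A.2 for $I=\{v\}$. For fixed $d>0$, consider the noise event
$$\mathcal B_d=\Big\{\sup_{T\ge2}|\bar\xi_2(T)|\le2\Big\}\cap\big\{\bar\xi_k(2)<-2-d\text{ for all }k\ne2\big\}.$$
Its first part fails with probability at most $2\sum_{T\ge2}e^{-2T}<1/2$. By independence, $\Pr(\mathcal B_d)>0$.

Choose $z_1<z_2<z_3<z_4$ with $0<F(z_1)<F(z_2)$ and $F(z_3)<F(z_4)$. Suppose that $\mathcal B_{z_4-z_1}$ occurs and
$$\mu_1\in(z_3,z_4],\quad \mu_2\in(z_1,z_2],\quad \mu_3\le-x_n,\quad \mu_k\le z_1\ \ (k\ge4).$$
For large $n$ and all $T\geq2$, we have $\bar r_2(T)>z_1-2>\bar r_k(2)$ for $k\ne2$, and $\bar r_2(T)-\bar r_3(2)\ge x_n/2$. Lemma A.2 gives $J=2$, so $\Delta_J\ge z_3-z_2$. This event has probability at least $cF(-x_n)$, which proves the displayed bound.

For (a), let $p_i=F(i+1)-F(i)$ for an integer $i\ge x_n$. Suppose that $\mathcal B_1$ occurs, that $\mu_1>\mu_2$ both lie in $(i,i+1]$, and that all other means are at most $z_1$. Lemma A.2 again gives $J=2$ for large $n$, so $e_n\ge cp_i^2$.

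For large $i$, take the largest $n$ with $x_n\le i$; it satisfies $n\ge e^{ci^2}$. If $e_n=O(n^{-\gamma})$, then both $F(-i)$ and $p_i$ are at most $Ce^{-ci^2}$. Thus $F$ is sub-Gaussian.

For (b), take
$$F=(1-h)\,\mathcal N\Big(0,\frac v{2-2h}\Big)+h\,\mathcal N\Big(0,\frac v{2h}\Big).$$
Its variance is $v$, and $F(-C\sqrt{\log n})\ge n^{-C^2h/v-o(1)}$. Since $C$ does not depend on $F$, a small $h$ suffices. ∎

### A.3 Proof of Theorem 5.2

With probability $\frac12(1-1/K)^{K-1}\ge1/(2e)$, exactly two means come from the upper component. Label these arms 1 and 2. With conditional probability bounded away from zero, all of the following hold for large $K$:

- $\mu_1-\sqrt K\in[1,2]$ and $\bar\xi_1(2)\in[-7,-6]$.
- $\mu_2-\sqrt K\in[-1,0]$ and $\sup_{T\ge2}|\bar\xi_2(T)|\le2$.
- The other values $\bar r_k(2)$, which are i.i.d. $\mathcal N(0,1+\nu^2/2)$, have maximum at most $\sqrt K/2$, average in $[-0.1,0.1]$, and mean square in $[1,1.6]$.

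Consider any state with $2\le T_2\le n$ and all other counts equal to 2. Arm 2 has the strictly largest sample mean, and
$$\sum_{k\ne2}(\bar r_2-\bar r_k)\ge(K-2)(\sqrt K/2-3)\ge K^{3/2}/4 .$$
The unweighted variance $V=K^{-1}\min_m\sum_k(\bar r_k-m)^2$ lies in $[2,4]$, because arms 1 and 2 contribute $2+o(1)$ to it.

The ML and REML estimates minimize, over $v\ge0$, the function
$$\Lambda(v)=\sum_k\log(v+1/T_k)+\min_m\sum_k\frac{(\bar r_k-m)^2}{v+1/T_k}+\chi\log\sum_k\frac1{v+1/T_k},$$
with $\chi=0$ and $\chi=1$ respectively. In both cases,
$$\begin{aligned}
\Lambda(4)&\le K\log4.5+KV/4+\log K,\\
\Lambda(v)&\ge-K\log2-\log n+KV/0.6&&(v\le0.1),\\
\Lambda(v)&\ge(K-1)\log20&&(v\ge20).
\end{aligned}$$
For large $K$ and $\log n\le K/2$, the last two bounds exceed the first. All four choices of $v$ therefore lie in $I=[0.1,20]$.

If $\log n\le cK$ with $c$ small, then $K^{3/2}/4\ge C_IK\beta$. Lemma A.2 gives $J=2$, so $\Delta_J\ge1$. ∎

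### A.4 Proof of Theorem 5.3

Since $n\ge CK$, we may assume that $n$ and $n/K$ exceed any required constant. Fix $\eta\in(\nu\sqrt q,1)$, and put
$$\kappa=\frac{1-\eta}{11},\quad b=\frac{\kappa\beta}2,\quad \ell=\log\log n,\quad \zeta_k=\max_{T\le n}\sqrt T\,|\bar\xi_k(T)|,\quad Z=\sum_k\zeta_k^2 .$$
Let $t_0=2K$ under (N1), and $t_0=\lceil C_0(K+\beta^2)\rceil$ under (N2). By Lemmas A.3 and A.4, there are constants $A\ge1$, $C_0$ and $c_0>0$ such that the following hold with probability at least $1-CKn^{-q}$.

- **(E1)** $\max_k\zeta_k\le A\beta$ and $Z\le C(K\ell+\beta^2)$.
- **(E2)** For all $k$ and $T\le T'\le n$, both $-\bar\xi_k(T)$ and $\bar\xi_k(T')-\bar\xi_k(T)$ are at most $\eta\beta/\sqrt T$.
- **(E3)** $|s-1|\le\kappa$ at all times $t\ge t_0$.
- **(E4)** If $K>b^2/2$, then $S\ge c_0K$ at all times $t\geq 2K$.

We work on this event. Whatever the value of $K$, it gives
$$\max(S,\beta^2)\ge cK. \tag{4}$$

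When discussing round $u+1>2K$, we write $j$ for the pulled arm and evaluate all statistics at time $u$. We often use the fact that at most $x$ such rounds pull a given arm while its count is at most $x$.

**Step 1: a constant fraction of rounds are not outlying.** Call round $u+1>2K$ *outlying* if $\bar r_j-g>b\sqrt{S/u}$. We show that, for a constant $c_1>0$, at least $2c_1t$ of the first $t$ rounds are not outlying, for every $t\le n$.

An outlying round has $T_j<u/b^2$, because $T_j(\bar r_j-g)^2\le S$. If $K\le b^2/2$, there are thus at most $t/2$ of them.

Now let $K>b^2/2$, so that $S\ge c_0K$ and $Z\le CK\ell$. A round with $|\bar r_j-\mu_j|>\frac b4\sqrt{S/u}$ has $T_j\le16\zeta_j^2u/(b^2c_0K)$. There are at most $Ct\ell/b^2$ such rounds among the first $t$. Let $\mathcal O$ be the set of all other outlying rounds.

Put $\bar\mu=u^{-1}\sum_kT_k\mu_k$ and $Q_u=\sum_kT_k(\mu_k-\bar\mu)^2$. By Cauchy–Schwarz, $|g-\bar\mu|\le\sqrt{Z/u}\le\frac b4\sqrt{S/u}$. The identity below shows that $Q_u$ is nondecreasing, and the inequality holds in every round of $\mathcal O$:
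$$Q_{u+1}-Q_u=\frac u{u+1}(\mu_j-\bar\mu)^2\ge\frac{b^2S}{4(u+1)}. \tag{5}$$

First take the rounds of $\mathcal O$ with $Q_u\le4Z$. By (5), the sum of $1/(u+1)$ over all but the last of them is at most $16Z/(b^2c_0K)\le1$.

In the remaining rounds of $\mathcal O$, the inequality $Q_u\le2S+2Z$ gives $S\ge Q_u/4$. Since $b^2<2K\le u$, (5) yields
$$\log(Q_{u+1}/Q_u)\ge\frac{b^2}{32(u+1)} .$$
If $R$ is the range of the means, then $Q_{2K}\ge R^2$ and $Q_n\le nR^2$. Combining the two cases,
$$\sum_{r\in\mathcal O}\frac1r\le2+\frac{32\log n}{b^2}=2+\frac{64}{\kappa^2}=:C_1 .$$
If $\mathcal O$ contains $N$ of the first $t$ rounds, the left side is at least $\log\frac{t+1}{t-N+1}$. As $t-N\ge1$, we get $t-N\ge e^{-C_1}t/2$. The claim follows because $\ell/b^2\to0$.

**Step 2: good arms keep pace.** Fix a constant $\theta\in(0,c_1]$. Later constants may depend on $\theta$, but $K_0$ will not. Call round $u+1$ *ordinary* if $u\ge t_0$, it is not outlying, and $T_j\ge\theta u/K$. By Step 1, at least $c_1t-t_0$ of the first $t$ rounds are ordinary.

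Call arm $i$ a *contender* if, at all times from $2K$ to $n$,
$$\bar r_i\ge\mu_*-(\eta+\kappa)\beta/\sqrt{T_i}.$$
By (E2), $i^*$ is a contender. We claim that, for a small constant $\epsilon\le(\kappa/A)^2$,
$$T_i\ge\epsilon T_j\quad\text{in every ordinary round, for every contender }i. \tag{6}$$

Fix a contender $i$, and suppose (6) holds in the first $u$ rounds. Each arm $k$ is then pulled in at most $\min(T_k,T_i/\epsilon)$ ordinary rounds among them. So $M_i=\sum_k\min(T_k,T_i)$ satisfies
$$M_i\ge\max\{2K,\ \epsilon(c_1u-t_0)\},\qquad \frac u{M_i}\le\frac1{\epsilon c_1}+\frac{t_0}{2Kc_1}\le b^2 . \tag{7}$$
The last inequality holds for large $n$. Under (N2) it also uses $K\ge K_0:=4C_0/(c_1\kappa^2)$.

Let round $u+1$ be ordinary. Lemma A.1(b) with $z=g$, together with (7) and (3), gives
$$\bar r_j-\bar r_0\le b\sqrt{S/u}\,(1+1/y_i)\le2\kappa\beta\sqrt v/y_i . \tag{8}$$
Thus Lemma A.1(d) applies whenever $T_j\ge T_i$.

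Suppose that $T_i<\epsilon T_j$, and put $L=\sqrt{T_i}(\bar r_j-\bar r_i)$. The contender property and (E1) give $L\le(\eta+2\kappa)\beta$. Adding Lemma A.1(a),
$$L\le\min\{(1-9\kappa)\beta,\ \sqrt{2S}\}. \tag{9}$$

If $\lambda\le3\kappa^2T_j$, then $y_j/y_i\le\sqrt{\epsilon+3\kappa^2}\le2\kappa$. The first bound in Lemma A.1(d) gives
$$L\ge(1-4\kappa)(1-\kappa)(1-2\kappa)\beta\ge(1-7\kappa)\beta,$$
contradicting (9).

If $\lambda>3\kappa^2T_j$, then $w_j\ge cT_j/\lambda$, while $w_i\le T_i/\lambda$. The second bound gives
$$L\ge c\beta\,T_j\sqrt{v/T_i}\ge c\beta\sqrt{\frac{\theta S}{\epsilon K}} .$$
By (9) and (4), this implies $\epsilon\ge c\theta\max(S,\beta^2)/K\ge c'\theta$, where $c'$ does not depend on $\epsilon$. Choosing $\epsilon<c'\theta$ gives a contradiction.

This proves (6) by induction. Hence (7) holds at all times, and (8) holds in all ordinary rounds.

**Step 3: ordinary pulls have small gaps.** We show that every ordinary round satisfies
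$$T_j\Delta_j^2\le C_2\beta^2 . \tag{10}$$
By (E1) and (6), it suffices to prove $\sqrt{T_j}(\bar r_*-\bar r_j)\le C\beta$.

If $T_j\ge T_*$, then (8) and Lemma A.1(d) give $\bar r_j\ge\bar r_*$. If $T_j<T_*$ and $S\le\beta^2$, Lemma A.1(a) suffices.

In the remaining case, (4) gives $S\ge cK$, so $\lambda\le Cu/K\le CT_j$. Consequently $W\ge w_j\ge c$ and $\tau_j\le C/\sqrt{T_j}$. Since $w_j\le w_*$,
$$U_j\ge\max_k\hat\mu_k\ge\max(\bar r_0,\hat\mu_*)\ge\bar r_0+w_j(\bar r_*-\bar r_0).$$
Thus $w_j(\bar r_*-\bar r_j)\le\beta\tau_j$, which proves (10).

**Step 4: the recommendation.** At least $3c_1n/4$ rounds are ordinary, because $t_0\le c_1n/4$. Let $a>0$ satisfy
$$C_2\beta^2H(a)\le c_1n/4. \tag{11}$$
By (10), at most $c_1n/4$ ordinary rounds have $T_j\le C_2\beta^2/a^2$. At least $c_1n/2$ therefore have $T_j>C_2\beta^2/a^2$, and hence $\Delta_j<a$. Let $\mathcal A$ be the set of arms pulled in those rounds.

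Now evaluate everything at time $n$. By (6), every contender has count at least $c\beta^2/a^2$. By (E1), $|\bar r_k-\mu_*|\le Ca$ for all $k\in\mathcal A\cup\{i^*\}$.

The counts in $\mathcal A$ total at least $c_1n/2$, so some $k\in\mathcal A$ has $(\bar r_k-g)^2\le2S/(c_1n)\le Cv$. Also $M_*\ge cn$ by (7), so Lemma A.1(b) gives $y_*|\bar r_0-g|\le C\sqrt v$. It follows that
$$|\hat\mu_*-\bar r_*|=y_*^2|\bar r_*-\bar r_0|\le Ca+Cy_*\sqrt v\le Ca+C/\sqrt{T_*}\le Ca .$$
Since $\hat\mu_J\ge\bar r_0$, we have $\bar r_J\ge\hat\mu_J$. Therefore
$$\bar r_J\ge\hat\mu_*\ge\mu_*-C_3a .$$

If $C_3a\le\kappa\beta/\sqrt{T_J}$, then (E2) gives $\bar r_J(T)\ge\mu_*-(\eta+\kappa)\beta/\sqrt T$ for all $T\le T_J$, so $J$ is a contender. Otherwise $T_J>\kappa^2\beta^2/(C_3a)^2$. In both cases $T_J\ge c\beta^2/a^2$, and
$$\Delta_J\le C_3a+A\beta/\sqrt{T_J}<C_4a$$
for a constant $C_4\ge1$.

Finally, take $a=\alpha/C_4$. Since $H(a)\le C_4^2H(\alpha)$, the theorem's condition on $\alpha$ implies (11). ∎

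### A.5 Proof of Corollary 5.4

Condition on the mixture locations, and put $d_k=\Delta_k/\sigma_1$ and $\pi_k=\Pr(i^*=k)$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

The event $d_k\le x$ says that arm $k$ becomes best after its mean is raised by $\sigma_1x$. By the Neyman–Pearson lemma, its probability is at most $\Phi(\Phi^{-1}(\pi_k)+x)$. This expression is concave in $\pi_k$, and $\sum_k\pi_k=1$. With $a=\sqrt{2\log K}$, we obtain
$$\mathbb E\,\#\{k:d_k\le x\}\le K\Phi(\Phi^{-1}(1/K)+x)\le e^{ax}.$$
The last step uses log-concavity of $\Phi$ and $K\varphi(\Phi^{-1}(1/K))\le a$. The left side of this last inequality is the mean of a standard normal conditioned on an event of probability $1/K$, so it follows from Jensen's inequality for the exponential moment.

Removing $i^*$ leaves an expected count of at most $2ax$ for $x\le1/a$. Hence $Y=\sum_{k\ne i^*}d_k^{-2}\mathbf 1\{d_k\le1/a\}$ satisfies
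$$\Pr(Y>y)\le\mathbb E\min(1,Y/y)\le2a\int_0^\infty\min\Big(1,\frac1{yx^2}\Big)dx=\frac{4a}{\sqrt y}.$$
Also $\sigma_1^2H\le2Ka^2+2Y$. Take $y=\sigma_1^2n/(4C\log n)$, with $C$ from Theorem 5.3. The budget condition gives $Ka^2\le y$, so $Y\le y$ implies $n\ge CH\log n$. Theorem 5.3 completes the proof. ∎

### A.6 Proof of Theorem 5.5

For the lower bound, reveal everything about the means except which of the top two arms has which value. After centering and a sign change, a pull of either arm is an observation from $\mathcal N(\pm\Delta_{\min}/2,\nu^2)$, with the same unknown sign. At most $n$ such observations are available, so every algorithm has
$$e_n\ge\int_0^\infty p(x)\,\Phi\Big(-\frac{x\sqrt n}{2\nu}\Big)dx=\frac{\nu\sqrt{2/\pi}\,p(0)+o(1)}{\sqrt n}.$$

For the upper bound, label the arms so that $\mu_1>\mu_2>\cdots$. The event of Section A.4 fails with probability $o(n^{-1/2})$, so we work on it. Constants may now depend on $K$ and $F$.

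Step 4 with $a=C\beta/\sqrt n$ gives $T_1,T_J\ge cn$ and $\Delta_J\le C\beta/\sqrt n$. By Lemma A.1(c), an error implies
$$\sqrt n\,\Delta_2\le C+2V_n,\qquad V_n=\sqrt n\max_k\max_{cn\le T\le n}|\bar\xi_k(T)| .$$
The variable $V_n$ is independent of the means, and $\mathbb EV_n^2\le C$ by Doob's inequality. Since $p$ is bounded, errors with $\sqrt n\Delta_2>R$ have probability at most $C/(R\sqrt n)$.

Fix $R$ and assume $\sqrt n\Delta_2\le R$. We discard two further events, each at a cost of $o(n^{-1/2})$. The first is $\Delta_3\le n^{-1/3}$, which has joint probability $O(n^{-5/6})$. The second is $\max_k\zeta_k>\sqrt\beta$, which is independent of the means and has probability $o(1)$ by (12) below. Arms 1 and 2 are now both contenders.

Fix $\theta\in(0,c_1]$. For large $n$, every round with $T_j\ge\theta n$ is ordinary, since outlying rounds have $T_j<n/b^2$. By (10), such a round has $j\in\{1,2\}$. Let $i$ be the other of these two arms. If $T_j\ge(1+\theta)T_i$, then (8), (3) and Lemma A.1 give
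$$c\beta\min(1,\sqrt S)\le c'\beta\sqrt{w_j}\le\sqrt{T_i}(\bar r_j-\bar r_i)\le\min\{R+2\sqrt\beta,\ \sqrt{2S}\}.$$
This is impossible for large $n$. As $\theta$ is arbitrarily small, the final counts satisfy $T_1,T_2=(1/2+o(1))n$, uniformly on the remaining event.

On this event, an error means $J=2$. We have the identity
$$\hat\mu_1-\hat\mu_2=w_1\big[\bar r_1-\bar r_2+(1-T_2/T_1)(\bar r_2-\hat\mu_2)\big].$$
By Lemma A.1(c), the last term in brackets is $o(n^{-1/2})$. With $m=\lfloor n/2\rfloor$, an error therefore implies
$$\sqrt n\,\Delta_2\le\sqrt n\big(\bar\xi_2(m)-\bar\xi_1(m)\big)+\omega_n .$$
Here $\omega_n$ is a deterministic $o(1)$ plus the largest scaled fluctuations of the two noise averages over counts $(1/2+o(1))n$. It depends only on the noise and tends to zero in probability by Kolmogorov's inequality.

The right side is independent of $\Delta_2$ and converges in law to $\mathcal N(0,4\nu^2)$. Thus
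$$\limsup_n\sqrt n\,e_n\le p(0)\int_0^R\Phi\Big(-\frac x{2\nu}\Big)dx+\frac CR .$$
Letting $R\to\infty$ finishes the proof. ∎

### A.7 Lemmas

**Lemma A.1.** *At any time $t\ge2K$, with $M_i=\sum_k\min(T_k,T_i)$, the following hold.*

*(a) $\max_k\hat\mu_k\ge\bar r_0$, $\;y_i\sqrt v=s\sqrt{w_i/T_i}$, and $\min(T_i,T_j)(\bar r_i-\bar r_j)^2\le2S$.*

*(b) For every real $z$, $\;y_i^2(\bar r_0-z)^2\le M_i^{-1}\sum_kT_k(\bar r_k-z)^2$.*

*(c) Under (3), $|\hat\mu_i-\bar r_i|\le3s\sqrt t/T_i$.*

*(d) Let $0<\kappa<1/4$. If $U_j\ge U_i$, $T_j\ge T_i$ and $\bar r_j-\bar r_0\le2\kappa\beta\sqrt v/y_i$, then*
$$\sqrt{T_i}(\bar r_j-\bar r_i)\ge(1-4\kappa)s\beta\,\frac{1-y_j/y_i}{\sqrt{w_i}}\ge(1-4\kappa)s\beta\,\frac{w_j}{2\sqrt{w_i}}\Big(1-\frac{T_i}{T_j}\Big).$$

*Proof.* (a) The first claim follows from $\sum_k(\hat\mu_k-\bar r_0)=0$, and the second from the definitions. The third follows from $(\bar r_i-\bar r_j)^2\le2(\bar r_i-g)^2+2(\bar r_j-g)^2$.

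(b) By Jensen's inequality, $(\bar r_0-z)^2\le W^{-1}\sum_kw_k(\bar r_k-z)^2$. Now use $w_k\le T_k/\lambda$, $W\ge M_i/(T_i+\lambda)$ and $y_i^2=\lambda/(T_i+\lambda)$.

(c) Apply (b) with $z=g$, and use $M_i\ge T_i$ and $T_i(\bar r_i-g)^2\le S$. This gives $y_i^2|\bar r_i-\bar r_0|\le2y_i\sqrt{S/T_i}$. Conclude with $S\le2tv$ and (a).

(d) The function $y\sqrt{1+y^2/W}$ has derivative at least 1. Hence $U_j\ge U_i$ implies
$$w_i(\bar r_j-\bar r_i)+(y_i^2-y_j^2)(\bar r_j-\bar r_0)\ge\beta\sqrt v\,(y_i-y_j).$$
The second term on the left is at most $4\kappa\beta\sqrt v(y_i-y_j)$. Together with (a), this gives the first inequality. The second follows from $1-y_j/y_i\ge\frac12(1-y_j^2/y_i^2)=\frac12w_j(1-T_i/T_j)$. ∎

**Lemma A.2 (lock-in).** *Let $s=1$, let $I\subset(0,\infty)$ be compact, and put $C_I=\max_{v\in I}(1+2v)^{3/2}/\sqrt v$. Fix the reward sequences and an arm $j$. Suppose that every state with $2\le T_j\le n$ and all other counts equal to 2 satisfies*
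$$v\in I,\qquad \bar r_j>\max_{k\ne j}\bar r_k,\qquad D:=\sum_{k\ne j}(\bar r_j-\bar r_k)\ge C_IK\beta .$$
*Then RUE pulls only $j$ after initialization, and recommends $j$.*

*Proof.* If $T_j=2$, all weights and bonuses are equal, so $j$ has the largest index and posterior mean. Let $T_j>2$, and let $w=2v/(1+2v)$ be the weight of each arm $k\ne j$. Then $\bar r_j-\bar r_0=wD/W$, and
$$\hat\mu_j-\hat\mu_k>(w_j-w)\,wD/W>0 .$$
Moreover, $\tau_k^2-\tau_j^2\le v(w_j-w)(W+2)/W$, $\;\tau_k^2\ge v/(1+2v)$, and $W+2\le2K$. Hence
$$U_j-U_k>\frac{w_j-w}W\Big(wD-2K\beta\sqrt{v(1+2v)}\Big)\ge0 .$$
Induction on time proves the lemma. ∎

**Lemma A.3.** *(E1)–(E3) hold with probability at least $1-CKn^{-q}$.*

*Proof.* For one arm, let $X_T=T\bar\xi(T)$ and $X_0=0$. Take $A\ge1$ with $A^2\ge(q+2)\nu^2$. Outside probability $Cn^{-q}$,
$$|X_{T'}-X_T|\le A\beta\sqrt{T'-T}\qquad(0\le T<T'\le n).$$
This gives $\zeta_k\le A\beta$. The sub-Gaussian maximal inequality on dyadic blocks gives
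$$\Pr(\zeta_k^2>x)\le2(1+\log_2n)\,e^{-x/(4\nu^2)}. \tag{12}$$
Thus $\mathbb Ee^{\zeta_k^2/(8\nu^2)}\le C\log n$. Independence and Markov's inequality give the bound on $Z$.

For (E2), fix $\eta'\in(\nu\sqrt q,\eta)$ and a small $h>0$. Use the grid $\{\lceil(1+h)^i\rceil:i\geq0\}$, which has $O(\log n)$ points up to $n$. Both variables in (E2) are $(\nu^2/T)$-sub-Gaussian. So their bounds hold on the grid, with $\eta'$ in place of $\eta$, outside probability $Cn^{-\eta'^2/\nu^2}\log^2n\le Cn^{-q}$ per arm.

Round $T$ down to the nearest grid point $\underline T$, so that $T\le(1+h)\underline T$. The increment bound gives
$$|\bar\xi(T)-\bar\xi(\underline T)|\le A\beta(\sqrt h+h)/\sqrt{\underline T}.$$
The same holds for $T'$. Choosing $h$ with $(\eta'+2A(\sqrt h+h))\sqrt{1+h}\le\eta$ proves (E2).

(E3) needs proof only under (N2). Let $\xi_1,\xi_2,\dots$ be the noise terms in order of observation; they are i.i.d. with variance 1. Then
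$$(t-K)s^2=\sum_{u\le t}\xi_u^2-\sum_kT_k\bar\xi_k(T_k)^2 .$$
By Bernstein's inequality, the first sum lies within $\kappa t/4$ of $t$ for all $t\ge t_0$, outside probability $Ce^{-ct_0}$.

The second sum is at most $\kappa t/4+\sum_kY_k$, where $Y_k=\sup_{T\ge1}(T\bar\xi_k(T)^2-\kappa T/4)$. The $Y_k$ are independent, and
$$\mathbb Ee^{Y_k/(4\nu^2)}\le\sum_{T\geq1}\sqrt2\,e^{-\kappa T/(16\nu^2)}<\infty .$$
Thus $\sum_kY_k\le C(K+\log n)$ outside probability $n^{-q}$. For $C_0$ large, this gives $|s^2-1|\le\kappa$ for all $t\ge t_0$. ∎

**Lemma A.4.** *There is $c_0>0$ such that, for large $n$, the probability that (E1)–(E3) hold and (E4) fails is at most $n^{-q}$.*

*Proof.* Assume $K>b^2/2$. Then $t_0\le CK$, and $Z\le CK\ell$ under (E1). For $h\in(0,1/8]$, a *window* is the set of counts $T\le n$ in $[2,\,2t_0/(hK)]$, or in $[N,(1+40h)N]$ for an integer $2\le N\le n$.

*Few arms can approach a common value within one window.* Let $\pi_0>0$. We can choose $h$, and then $c_0\le1$, so that for every arm, window $\mathcal T$ and real $z$,
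$$\Pr\Big(\min_{T\in\mathcal T}\sqrt T\,|\bar r_k(T)-z|\le3\sqrt{c_0}\Big)\le\pi_0 . \tag{13}$$
Indeed, atomlessness and the central limit theorem give
$$\sup_{T,x}\Pr\big(|\sqrt T\,\bar\xi(T)-x|\le2\omega\big)\to0\qquad\text{as }\omega\to0 .$$
For the second type of window, Kolmogorov's inequality gives
$$\Pr\Big(\sqrt N\max_{T\in\mathcal T}|\bar\xi(T)-\bar\xi(N)|>\omega\Big)\le Ch/\omega^2 .$$
Choose $\omega$ small, then $h$ small, and require $3\sqrt{c_0}\le\omega$. The first window has at most $C/h$ counts, so a union bound covers it after decreasing $c_0$.

By (13), the probability that at least $K/4$ arms satisfy its event is at most $2^K\pi_0^{K/4}$. This is at most $n^{-q-3}$ for a small constant $\pi_0$, because $K>\kappa^2(\log n)/4$. Take a union bound over the windows and a grid of mesh $\sqrt{c_0/n}$ in $[\mu_1-n,\mu_1+n]$. Outside probability $n^{-q}$, every window $\mathcal T$ and every $z$ in this interval satisfy
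$$\#\Big\{k:\min_{T\in\mathcal T}\sqrt T\,|\bar r_k(T)-z|\le2\sqrt{c_0}\Big\}<K/4 . \tag{14}$$

*A small $S$ puts half of the counts in one window.* Assume (E1)–(E3) and (14). Suppose $t\geq 2K$ is the first time with $S<c_0K$, and let $z$ be the value of $g$ at time $t$. Then $|z-\mu_1|\le\sqrt K+A\beta\le n$.

Using the statistics at time $t$, define $\rho_k=2\zeta_k+\sqrt{T_k}\,|\bar r_k-z|$. Then $\sum_k\rho_k^2\le CK\ell$, and
$$\sqrt{T_k}\,|\bar r_k-z|\le\rho_k\quad\text{at every time }u\in[2K,t].$$
Call arm $k$ *quiet* if $\rho_k\le\ell$. For large $n$, at least $(1-h)K$ arms are quiet. Let $N_u$ be the smallest count of a quiet arm at time $u$. It is nondecreasing and at most $2u/K$.

Call round $u+1\le t$ *plain* if $u\ge t_0$, $T_j\ge hu/K$ and $|\bar r_j-z|\le\ell\sqrt{K/u}$. Failure of the last condition implies $T_j<\rho_j^2u/(K\ell^2)$. Hence at most $t_0+hu+Cu/\ell\le t_0+2hu$ of the first $u$ rounds are not plain.

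We show by induction that every plain round has $T_j\le(1+h)N_u$. If this holds in the first $u$ rounds, then
$$(1+h)\sum_k\min(T_k,N_u)\ge(1-2h)u-t_0 . \tag{15}$$
Let $i$ be a quiet arm with $T_i=N_u$. From (15), $M_i\ge2K$ and $t_0\le CK$, we get $M_i\ge cu$. If round $u+1$ is plain, then $v\ge c_0K/(2u)$ by the choice of $t$. Lemma A.1(b) then gives, for large $n$,
$$\bar r_j-\bar r_0\le\ell\sqrt{K/u}+C\sqrt{K\ell/u}\,/y_i\le2\kappa\beta\sqrt v/y_i .$$
Also $T_jv\ge hc_0/2$, so $w_j\ge c$. If $T_j>(1+h)T_i$, Lemma A.1(d) yields
$$c\beta\le\sqrt{T_i}(\bar r_j-\bar r_i)\le\ell\sqrt{KN_u/u}+\ell\le3\ell .$$
This is impossible for large $n$. The induction is complete, and (15) holds at $u=t$.

If $t<t_0/h$, at least half of the counts at time $t$ lie in the first window. Otherwise, (15) gives $N:=N_t\ge(1-4h)t/K$, and so
$$\sum_{k\text{ quiet}}(T_k-N)\le5ht\le10hKN .$$
At most $K/4$ quiet arms then have $T_k>(1+40h)N$. Again, at least half of all counts lie in one window.

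Since $S<c_0K$ at time $t$, fewer than $K/4$ arms have $\sqrt{T_k}\,|\bar r_k-z|>2\sqrt{c_0}$. At least $K/4$ arms are therefore counted in (14), a contradiction. ∎
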